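\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tL}{\tilde L}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{DualHash as an Inexact Descent Method:\\ A Short Proof of Its Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

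\begin{document}
\maketitle

\begin{abstract}
Deep hashing trains a network to output nearly binary codes, usually with the help of a
nonconvex W-type penalty. Li, Wang, and Cui proposed the stochastic primal-dual method
DualHash for this model. They proved that it finds an $\varepsilon$-KKT point with
$\calO(\varepsilon^{-4})$ stochastic gradients when run with momentum, and with
$\calO(\varepsilon^{-3})$ when run with recursive momentum. Their proof builds a Lyapunov
function for each variant and controls the auxiliary variable through a switched linear
system. We give one short proof of both theorems that needs neither construction. It
evaluates the convexified objective at the subgradients produced by the dual step, and it
controls the auxiliary variable by a single monotonicity inequality. The two variants then
differ only in the verification of one bound on the gradient error. The result covers all
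the original parameter choices, and its explicit constants are no larger than the original
ones.
\end{abstract}

\noindent\textbf{Keywords:} primal-dual method, inexact gradient method, monotonicity,
variance reduction, oracle complexity, deep hashing.

\noindent\textbf{MSC codes:} 90C26, 90C15, 65K05

\section{Introduction}
Image retrieval systems save memory and search time by storing short binary codes. In deep
hashing, the codes are the signs of the outputs $\D(x)$ of a network with weights $x$. One
trains the network by minimizing a smooth similarity loss $f$ plus a penalty $h$ that favors
the values $\pm1$:
\begin{equation}\label{P0}
\min_{x\in\RR^q}\ J_0(x):=f(x)+h(\D(x)).\tag{P0}
\end{equation}
Li, Wang, and Cui~\cite{LWC} introduce a variable $B\approx\D(x)$ and a multiplier $\Lambda$
to separate $h$ from $\D$. Their method, DualHash, alternates a stochastic step in $x$ with a
primal-dual step in $(B,\Lambda)$. Their main result~\cite[Theorems~5.1 and~5.2]{LWC} is that
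its two variants, StoM and StoRM, have oracle complexities $\calO(\varepsilon^{-4})$ and
$\calO(\varepsilon^{-3})$.

That proof, the only one we know of, uses seventeen lemmas. It follows the Lagrangian, which
can increase during the dual step. The increase is bounded by \emph{future} primal increments,
which therefore enter the Lyapunov functions with negative signs. For each variant one must
then check the coefficients and prove a lower bound. StoRM also requires the movement of $B$ to
be bounded by that of $x$. This is obtained entry by entry, from a common quadratic Lyapunov
function for a family of $2\times2$ matrices.

\subsection{Contributions}
These two sources of difficulty suggest two questions.
\begin{quote}
\textbf{(Q1)} \emph{Can the objective itself replace the Lyapunov functions?}
\end{quote}
It can, if it is evaluated at the right points. The dual step implicitly computes a point
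$Y^k$ at which $\Lambda^k$ is a subgradient of $h^{**}$. Along $(x^{k+1},Y^k)$, the subgradient
inequality gives a descent estimate for the convexified objective
(Lemma~\ref{lem:descent}). Dual increments do not appear in this estimate, and the objective
is bounded below by assumption.
\begin{quote}
\textbf{(Q2)} \emph{Is there a direct reason why $B$ moves little when $\D(x)$ moves little?}
\end{quote}
The reason is the inequality $\langle\Lambda^k-\Lambda^{k-1},Y^k-Y^{k-1}\rangle\ge0$, which
gives the required bound in a few lines (Lemma~\ref{lem:track}). The answers combine into a
convergence rate for any $x$-update whose gradient error is small over the whole trajectory
(Lemma~\ref{lem:rate}). Both complexity theorems are instances of it.
Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two complexity proofs.}\label{tab}
\begin{tabular}{lll}
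\toprule
 & Proof in \cite{LWC} & This paper\\
\midrule
Monitored function & two corrected Lagrangians & the objective $F+h^{**}$\\
Its lower bound & one lemma per variant & immediate\\
Movement of $B$ & matrix inequalities, entrywise & monotonicity of $\partial h^{**}$\\
Resulting constant & $1753\,G_\D^2$ & $25\,G_\D^2$\\
Descent and residual bounds & once per variant & once\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Primal-Dual and Splitting Methods}
The model and algorithms are those of~\cite{LWC}. So are the a priori bound on $B^k$ and the
plan of bounding the increments of $B$ by those of $x$ for StoRM. Corrected Lagrangians of the
same type were used earlier by Guo, Wang, and Xiao~\cite{GWX}. The formula for $Y^k$ occurs in
the proof of~\cite[Lemma~B.2]{LWC} and, for one primal block, in that
of~\cite[Lemma~2.3]{GWX}. There it serves to estimate the Lagrangian and the residual. Our
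contribution is to use $Y^k$ as the primal iterate. From this viewpoint the $B$-update is a
proximal step corrected by a difference of gradients, much as in the shadow Douglas--Rachford
method~\cite{CMT}. For a different algorithm, Jin, Deng, and Wang~\cite{JDW} obtain tracking
bounds from the contraction of a damped multiplier update.

\paragraph{Inexact and Stochastic Gradient Methods}
Gradient methods with errors are classical~\cite{BT}. Comparing norms of entire sequences is
the small-gain technique of control theory, which was applied to first-order methods
in~\cite{HL,Han}. We borrow this viewpoint but need no theorem from it. Recursive momentum and
its error recursion are due to Cutkosky and Orabona~\cite{CO}; see also Xu and Xu~\cite{XX}.

\smallskip
\noindent\textbf{Notations.}\quad Vectors carry the Euclidean norm, elements of
$\RR^{n\times d}$ the Frobenius norm, and derivatives of $\D$ the operator norm. For a horizon
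$T$ and a random sequence $\xi=(\xi^k)$, let
\[
\|\xi\|_T:=\Bigl(\sum_{k=1}^T\EE\|\xi^k\|^2\Bigr)^{1/2}.
\]
This norm obeys the triangle and Cauchy--Schwarz inequalities. If $\xi^0=0$, the delayed
sequence $(\xi^{k-1})$ has norm at most $\|\xi\|_T$. We use these three facts without comment.
All random variables below take finitely many values, so all expectations are finite.

\section{Problem Formulation and Preliminaries}
\subsection{Min--Max Formulation and KKT Residual}
Let $f=\frac1n\sum_{i=1}^n f_i$, and let $\D:\RR^q\to\RR^{n\times d}$ have rows $\D_i$, where
all $f_i$ and $\D_i$ are continuously differentiable. For $m>0$ and $B\in\RR^{n\times d}$ with
rows $B_i$, put
\[
F(x,B):=f(x)+\frac m2\|\D(x)-B\|^2=\frac1n\sum_{i=1}^nF_i(x,B),\qquad
F_i(x,B):=f_i(x)+\frac{nm}2\|\D_i(x)-B_i\|^2 .
\]
Let $h:\RR^{n\times d}\to[0,\infty)$. Its conjugate $h^*$ is proper, closed, and convex, and
$0\le h^{**}\le h$. We use the inversion rule~\cite[Theorem~23.5]{Roc}:
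$Y\in\partial h^*(\Lambda)$ if and only if $\Lambda\in\partial h^{**}(Y)$, if and only if
$h^{**}(Y)+h^*(\Lambda)=\langle\Lambda,Y\rangle$.

DualHash addresses the min--max problem for
$\mathcal L(x,B,\Lambda):=F(x,B)+\langle B,\Lambda\rangle-h^*(\Lambda)$. Its objective and KKT
mapping are
\begin{align*}
\Phi(x,B)&:=\sup_\Lambda\mathcal L(x,B,\Lambda)=F(x,B)+h^{**}(B),\\
\K(x,B,\Lambda)&:=\bigl(\nabla_xF(x,B),\ \nabla_BF(x,B)+\Lambda,\ B-\partial h^*(\Lambda)\bigr).
\end{align*}
A random triple is an \emph{$\varepsilon$-KKT point} if
$\EE\dist^2(0,\K(x,B,\Lambda))\le\varepsilon^2$. An oracle call is one evaluation of some
$\nabla_xF_i$.

\subsection{Basic Assumptions}
\begin{assumption}\label{A1}
The function $f$ is bounded below and $L_f$-smooth. The derivative $\nabla\D$ is
$L_{\nabla\D}$-Lipschitz, and $\|\D\|\le C_\D$ and $\|\nabla\D\|\le G_\D$ on $\RR^q$. Every
$\Lambda\in\dom h^*$ satisfies $\|\Lambda\|\le\lambda\sqrt{nd}$. All these constants are
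positive.
\end{assumption}
The last inequality holds for the regularizers $h(B)=\sum_{i,j}\phi(B_{ij})$ with
$\dom\phi^*\subseteq[-\lambda,\lambda]$ treated in~\cite[Section~5]{LWC}, such as
$\phi(y)=\lambda\bigl||y|-1\bigr|$. Set $R_B:=C_\D+\lambda\sqrt{nd}/m$ and fix
\begin{equation}\label{eq:L}
L\ \ge\ L_f+m\bigl(L_{\nabla\D}(C_\D+R_B)+G_\D^2+1\bigr).
\end{equation}
The right-hand side is the constant $L_F$ of~\cite{LWC}. Since
$\nabla_xF(x,B)=\nabla f(x)+m\nabla\D(x)^*(\D(x)-B)$, the function $F(\cdot,B)$ is $L$-smooth
whenever $\|B\|\le R_B$.

\begin{assumption}\label{A2}
For all $x$ and $\|B\|\le R_B$, we have
$\frac1n\sum_i\|\nabla_xF_i(x,B)-\nabla_xF(x,B)\|^2\le\sigma^2$.
\end{assumption}
The next assumption is used only for StoRM. As in~\cite{LWC}, one constant serves both in it
and in~\eqref{eq:L}.
\begin{assumption}\label{A3}
For all $x,x'$ and $\|B\|,\|B'\|\le R_B$,
\[
\frac1n\sum_{i=1}^n\|\nabla_xF_i(x,B)-\nabla_xF_i(x',B')\|^2
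\le L^2\bigl(\|x-x'\|^2+\|B-B'\|^2\bigr).
\]
\end{assumption}

\section{The DualHash Algorithms}
\subsection{Algorithmic Framework}
Given a deterministic $x^1$, the method starts from
\[
B^1=\prox_{m^{-1}h^{**}}(\D(x^1)),\qquad \Lambda^1=m(\D(x^1)-B^1),\qquad
(x^0,B^0,\Lambda^0)=(x^1,B^1,\Lambda^1),
\]
so that $\Lambda^1\in\partial h^{**}(B^1)$. For $k=1,\dots,T$, it computes $x^{k+1}$ and then
\begin{align}
B^{k+1}&=B^k-\tau\bigl(m(B^k-\D(x^{k+1}))+\Lambda^k\bigr),\label{eq:B}\\
\Lambda^{k+1}&=\prox_{\tau^{-1}h^*}\bigl(\Lambda^k+\tau^{-1}(2B^{k+1}-B^k)\bigr).\label{eq:Lam}
\end{align}
The initialization makes~\eqref{eq:B} valid for $k=0$ too. The output is
$(x^R,B^R,\Lambda^R)$, where $R$ is uniform on $\{1,\dots,T\}$ and independent of the
iterates. Throughout, we assume $0<\tau L\le3/10$ and write
\[
t:=\tau L,\qquad \theta:=\tau m\le t,\qquad \tL:=L+\tfrac{13}2\tau L^2,\qquad
c:=\frac{1-t-\frac{13}2t^2}{2\tau}>0 .
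\]
Each $\Lambda^k$ lies in $\dom h^*$. Moreover, $B^1=\D(x^1)-\Lambda^1/m$, and $B^{k+1}$ is a
convex combination of $B^k$ and $\D(x^{k+1})-\Lambda^k/m$. Hence $\|B^k\|\le R_B$ for all $k$.

\subsection{Momentum and Recursive Momentum}
Let $\J_k$ be a uniformly random subset of $\{1,\dots,n\}$ of size $b_k$, independent of the
past, and let $\tilde\nabla_k(x,B):=b_k^{-1}\sum_{i\in\J_k}\nabla_xF_i(x,B)$. With step size
$s>0$, \emph{DualHash-StoM} uses
\begin{equation}\label{eq:stom}
x^{k+1}=x^k+\alpha(x^k-x^{k-1})-s\tilde\nabla_k(z^k,B^k),\qquad z^k=x^k+\beta(x^k-x^{k-1}).
\end{equation}
\emph{DualHash-StoRM} uses $x^{k+1}=x^k-sg^k$, where $g^1=\tilde\nabla_1(x^1,B^1)$ and
\begin{equation}\label{eq:storm}
g^{k+1}=\tilde\nabla_{k+1}(x^{k+1},B^{k+1})+(1-\rho_T)\bigl(g^k-\tilde\nabla_{k+1}(x^k,B^k)\bigr).
\end{equation}
For fixed vectors $\zeta_1,\dots,\zeta_n$ with mean $\bar\zeta$, the mini-batch mean is
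unbiased and
\begin{equation}\label{eq:batch}
\EE\Bigl\|\frac1{b_k}\sum_{i\in\J_k}\zeta_i-\bar\zeta\Bigr\|^2
\le\frac1{b_k}\cdot\frac1n\sum_{i=1}^n\|\zeta_i-\bar\zeta\|^2 .
\end{equation}
Indeed, the cross terms contribute a nonnegative multiple of
$\sum_{i\ne j}\langle\zeta_i-\bar\zeta,\zeta_j-\bar\zeta\rangle=-\sum_i\|\zeta_i-\bar\zeta\|^2$.
If $b_k=n$, the left-hand side is zero.

\section{Complexity Analysis}
Assumption~\ref{A1} is in force from now on. The following three lemmas are proved in
Appendix~\ref{app:common}. They hold for any $s>0$, regardless of how the points $x^k$ are
generated. For $k\ge0$, define the increments
\[
p^k:=x^{k+1}-x^k,\qquad a^k:=\D(x^{k+1})-\D(x^k),\qquad u^k:=B^{k+1}-B^k,
\]
which vanish for $k=0$. Put $w^0:=0$ and $w^k:=\theta(u^{k-1}-a^k)$ for $k\ge1$, and let
\[
v^k:=u^k+w^k,\qquad Y^k:=B^k+v^k=B^{k+1}+w^k .
\]
For $k\ge1$, define the gradient error $e^k$ by
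\begin{equation}\label{eq:e}
p^k=-s\bigl(\nabla_xF(x^k,B^k)+e^k\bigr).
\end{equation}
We write $P,A,U,V,W,E$ for the $\|\cdot\|_T$-norms of $p,a,u,v,w,e$. Since $A\le G_\D P$ and
$m\sqrt{1+G_\D^2}\le L$, we have
\begin{equation}\label{eq:W}
mA\le LP,\qquad W\le\theta(U+A)\le t\sqrt{U^2+P^2}.
\end{equation}

\begin{lemma}[Monotonicity]\label{lem:track}
For $0\le k\le T$, we have $\Lambda^k\in\partial h^{**}(Y^k)$. Moreover, $V^2\le U^2+W^2$ and
$U\le5A$.
\end{lemma}

Let $\Delta:=\Phi(x^1,B^1)-\inf\Phi$, which is finite because $\Phi\ge\inf f$. Following
$\Phi$ along $(x^{k+1},Y^k)$ gives the next estimate.

\begin{lemma}[Descent]\label{lem:descent}
We have $\bigl(s^{-1}-\tL/2\bigr)P^2+cU^2\le\Delta+EP$.
\end{lemma}

To state the resulting rate, let
\[
r_k:=\dist\bigl(0,\K(x^k,B^k,\Lambda^k)\bigr),\qquad
M(s):=\max\Bigl\{20\bigl(s^{-1}+st^2\bigr),\ \frac{3(1+\tau^{-2})}{c}\Bigr\}.
\]

\begin{lemma}[Convergence rate]\label{lem:rate}
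Suppose that $s\le1/(2\tL)$ and that, for some $N\ge0$,
\begin{equation}\label{eq:err}
E\le\tfrac12\bigl(s^{-1}-\tL\bigr)P+N .
\end{equation}
Then $\EE[r_R^2]\le M(s)(\Delta+sN^2)/T$.
\end{lemma}

It remains to verify~\eqref{eq:err} for each variant. This is done in
Appendix~\ref{app:variants}.

\subsection{Oracle Complexity of DualHash-StoM}
Here we count the momentum term as part of the gradient error.

\begin{theorem}\label{thm:stom}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Run DualHash-StoM with constants
\[
0\le\alpha<\tfrac12,\qquad 0\le\beta\le1,\qquad 0<s\le\frac{1-2\alpha}{2(L+\tL)},\qquad c_b>0,
\]
and with $b_k=\min\{n,\lceil c_bT\rceil\}$. Then, for every $T\ge1$,
\begin{equation}\label{eq:rate1}
\EE[r_R^2]\le\frac{M(s)}{T}\Bigl(\Delta+\frac{s\sigma^2}{c_b}\Bigr).
\end{equation}
Thus $\calO(\varepsilon^{-2})$ iterations and $\calO(\varepsilon^{-4})$ oracle calls produce an
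$\varepsilon$-KKT point.
\end{theorem}

\subsection{Oracle Complexity of DualHash-StoRM}
Here the gradient error depends on the movement of $B$, which Lemma~\ref{lem:track} controls.

\begin{theorem}\label{thm:storm}
Let Assumptions~\ref{A1}--\ref{A3} hold. Fix $b\in\{1,\dots,n\}$, $c_b>0$, and
\[
\rho\ge\frac{2L^2(1+25G_\D^2)}{b\tL^2},\qquad
0<\eta\le\min\Bigl\{\frac12,\frac1{4\sqrt\rho}\Bigr\}.
\]
Run DualHash-StoRM with $s=\eta/(\tL T^{1/3})$, $\rho_T=8\rho\eta^2/T^{2/3}$,
$b_1=\min\{n,\lceil c_bT^{1/3}\rceil\}$, and $b_k=b$ for $k\ge2$. Then, for every $T\ge1$,
\begin{equation}\label{eq:rate2}
\EE[r_R^2]\le\frac{M(\eta/\tL)}{T^{2/3}}
\Bigl(\Delta+\frac{\sigma^2}{8\rho\eta\tL c_b}+\frac{16\rho\eta^3\sigma^2}{\tL b}\Bigr).
\end{equation}
Thus $\calO(\varepsilon^{-3})$ iterations and oracle calls produce an $\varepsilon$-KKT point.
\end{theorem}

\begin{remark}
These statements imply \cite[Theorems~5.1 and~5.2]{LWC}, including the explicit thresholds for
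$T$. Appendix~\ref{app:compare} compares the constants. The present proof does not require $h$
to be separable or $h^*$ to be bounded on its domain, and it allows $\alpha=0$ or $\beta=0$.
\end{remark}

\subsection{Consequence for Problem~\eqref{P0}}
The passage from KKT points to Problem~\eqref{P0} does not involve the algorithms. We record
it for completeness. Its proof in Appendix~\ref{app:P0} is that
of~\cite[Theorem~3.1 and Corollary~5.1]{LWC}, and we claim no simplification of this step.

\begin{corollary}\label{cor}
Let $h$ be continuous, and let the output be an $\varepsilon$-KKT point. Put
$L_0:=L_f+\lambda\sqrt{nd}\,L_{\nabla\D}$, $\kappa:=(1+m^2)/(4m)$, and
$\omega:=\sqrt\kappa\,\varepsilon+\sqrt{\EE\,h(\D(x^R))}$. Then there is a random point
$\hat x$ with
\[
\EE\|\hat x-x^R\|\le\sqrt{2/L_0}\;\omega,\qquad
\EE\dist(0,\partial J_0(\hat x))\le\sqrt{1+G_\D^2}\;\varepsilon+2\sqrt{2L_0}\;\omega,
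\]
where $\partial J_0$ is the limiting subdifferential.
\end{corollary}

\section{Conclusion}
Along the points $(x^{k+1},Y^k)$, DualHash is an inexact descent method for $F+h^{**}$. The
inclusion $\Lambda^k\in\partial h^{**}(Y^k)$ yields both the descent estimate and the bound on
the movement of $B$. The two complexity theorems then reduce to the single
condition~\eqref{eq:err}.

\appendix
\section{Proofs of the Common Lemmas}\label{app:common}

\subsection{Proof of Lemma~\ref{lem:track}}
For $k\ge0$, \eqref{eq:B} reads $\tau\Lambda^k=\theta(\D(x^{k+1})-B^k)-u^k$. Subtracting
consecutive instances gives
\begin{equation}\label{eq:dLam}
\tau(\Lambda^k-\Lambda^{k-1})=u^{k-1}-v^k\qquad(k\ge1).
\end{equation}
In particular $v^1=0$, so $Y^0=Y^1=B^1$, and the inclusion holds for $k=0,1$ by the
initialization. For $k\ge2$, the optimality condition of~\eqref{eq:Lam} is
\[
\partial h^*(\Lambda^k)\ni B^k+u^{k-1}-\tau(\Lambda^k-\Lambda^{k-1})=Y^k,
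\]
and the inversion rule gives the inclusion.

Since $Y^k-Y^{k-1}=v^k-w^{k-1}$, monotonicity of $\partial h^{**}$ and~\eqref{eq:dLam} give,
for $k\ge1$,
\[
\langle u^{k-1}-v^k,\ v^k-w^{k-1}\rangle\ge0 .
\]
Geometrically, $v^k$ lies in the ball with diameter $[u^{k-1},w^{k-1}]$. It follows that
\begin{equation}\label{eq:ball}
\|v^k-z\|^2\le\|u^{k-1}-z\|^2+\|w^{k-1}-z\|^2\qquad\text{for every }z\in\RR^{n\times d}.
\end{equation}
To see this, translate the three points by $-z$ and use the identity
\[
\|u\|^2+\|w\|^2-\|v\|^2=2\langle u-v,v-w\rangle+\|u+w-v\|^2 .
\]

Taking $z=0$ in~\eqref{eq:ball}, summing over $k$, and taking expectations gives
$V^2\le U^2+W^2$. Taking $z=w^k$ instead gives
\begin{align*}
\|u^k\|^2&\le\|(1-\theta)u^{k-1}+\theta a^k\|^2+\|w^{k-1}-w^k\|^2\\
&=(1-\theta)\|u^{k-1}\|^2+\theta\|a^k\|^2-\frac{1-\theta}{\theta}\|w^k\|^2+\|w^{k-1}-w^k\|^2 .
\end{align*}
As $\theta\le1/3$, we obtain $U^2\le(1-\theta)U^2+\theta A^2-2W^2+4W^2$. By~\eqref{eq:W},
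\[
\theta(U^2-A^2)\le2W^2\le2\theta^2(U+A)^2 .
\]
Hence $U-A\le\frac23(U+A)$, that is, $U\le5A$.\qed

\subsection{Proof of Lemma~\ref{lem:descent}}
By~\eqref{eq:B} and $\nabla_BF(x,B)=m(B-\D(x))$,
\begin{equation}\label{eq:gradB}
\nabla_BF(x^{k+1},B^k)+\Lambda^k=-u^k/\tau,\qquad
\nabla_BF(x^k,B^k)+\Lambda^k=ma^k-u^k/\tau .
\end{equation}
Recall that $Y^k=B^k+v^k$ and $Y^{k-1}=B^k+w^{k-1}$. Expanding the convex quadratic
$F(x,\cdot)$ at $B^k$ and using $\Lambda^k\in\partial h^{**}(Y^k)$, we get
\begin{align*}
F(x^{k+1},Y^k)&=F(x^{k+1},B^k)+\langle\nabla_BF(x^{k+1},B^k),v^k\rangle+\tfrac m2\|v^k\|^2,\\
-F(x^k,Y^{k-1})&\le-F(x^k,B^k)-\langle\nabla_BF(x^k,B^k),w^{k-1}\rangle,\\
h^{**}(Y^k)-h^{**}(Y^{k-1})&\le\langle\Lambda^k,v^k-w^{k-1}\rangle .
\end{align*}
The $L$-smoothness of $F(\cdot,B^k)$ and~\eqref{eq:e} give
\[
F(x^{k+1},B^k)-F(x^k,B^k)\le-\bigl(s^{-1}-L/2\bigr)\|p^k\|^2-\langle e^k,p^k\rangle .
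\]
Adding these four relations and inserting~\eqref{eq:gradB} yields
\begin{align*}
\Phi(x^{k+1},Y^k)-\Phi(x^k,Y^{k-1})\le{}&-\bigl(s^{-1}-L/2\bigr)\|p^k\|^2-\langle e^k,p^k\rangle\\
&-\tau^{-1}\langle u^k,u^k+w^k-w^{k-1}\rangle+\tfrac m2\|v^k\|^2-m\langle a^k,w^{k-1}\rangle .
\end{align*}
Sum over $k=1,\dots,T$ and take expectations. Since $Y^0=B^1$, the left-hand side telescopes
to at least $-\Delta$. Thus
\[
\bigl(s^{-1}-L/2\bigr)P^2\le\Delta+EP+\tau^{-1}\Bigl[-U^2+2UW+\tfrac\theta2V^2+\theta AW\Bigr].
\]
By~\eqref{eq:W}, both $W$ and $\theta A$ are at most $Z:=t\sqrt{U^2+P^2}$. Together with
$V^2\le U^2+W^2$, this gives
\[
2UW\le\tfrac12U^2+2Z^2,\qquad \tfrac\theta2V^2\le\tfrac t2U^2+\tfrac14Z^2,\qquad
\theta AW\le Z^2 .
\]
The bracket is therefore at most
$-\frac{1-t}2U^2+\frac{13}4Z^2=\tau\bigl(-cU^2+\frac12(\tL-L)P^2\bigr)$, which proves the
lemma.\qed

\subsection{Proof of Lemma~\ref{lem:rate}}
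Insert~\eqref{eq:err} into Lemma~\ref{lem:descent} and use $NP\le P^2/(4s)+sN^2$. This gives
\[
\frac{P^2}{4s}+cU^2\le\Delta+sN^2 .
\]
By~\eqref{eq:e}, \eqref{eq:gradB}, and Lemma~\ref{lem:track}, the triple
$(-p^k/s-e^k,\ ma^k-u^k/\tau,\ -v^k)$ belongs to $\K(x^k,B^k,\Lambda^k)$. Hence,
by~\eqref{eq:err} and~\eqref{eq:W},
\begin{align*}
T\,\EE[r_R^2]=\sum_{k=1}^T\EE[r_k^2]
&\le\Bigl(\frac{3P}{2s}+N\Bigr)^2+\Bigl(LP+\frac U\tau\Bigr)^2+U^2+t^2(U^2+P^2)\\
&\le4(s^{-2}+t^2)P^2+2(1+\tau^{-2})U^2+4N^2\\
&\le\tfrac45M(s)\Bigl(\frac{P^2}{4s}+cU^2\Bigr)+\tfrac15M(s)\,sN^2
\ \le\ M(s)(\Delta+sN^2).
\end{align*}
In the second line, we bounded the first square by $3P^2/s^2+4N^2$ and the second by
$2L^2P^2+2U^2/\tau^2$, and we used $2L^2\le s^{-2}$ and $t\le1$.\qed

\section{Proofs of the Complexity Theorems}\label{app:variants}

\subsection{Proof of Theorem~\ref{thm:stom}}
Comparing~\eqref{eq:stom} with~\eqref{eq:e} shows that
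\[
e^k=-\frac\alpha s\,p^{k-1}+\bigl[\nabla_xF(z^k,B^k)-\nabla_xF(x^k,B^k)\bigr]
+\bigl[\tilde\nabla_k(z^k,B^k)-\nabla_xF(z^k,B^k)\bigr].
\]
The first bracket has norm at most $L\|p^{k-1}\|$. By~\eqref{eq:batch} and
Assumption~\ref{A2}, the second has mean square at most $\sigma^2/(c_bT)$. Therefore
\[
E\le(\alpha/s+L)P+\sigma/\sqrt{c_b}.
\]
The bound on $s$ gives $s\le1/(2\tL)$ and $\alpha/s+L\le\frac12(s^{-1}-\tL)$. So
Lemma~\ref{lem:rate} applies with $N^2=\sigma^2/c_b$ and yields~\eqref{eq:rate1}. The number
of oracle calls is at most $T\lceil c_bT\rceil=\calO(T^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:storm}}
Here $e^k=g^k-\nabla_xF(x^k,B^k)$, $s\le1/(2\tL)$, and $0<\rho_T\le1/2$.
By~\eqref{eq:storm}, $e^{k+1}-(1-\rho_T)e^k$ is the centered mean over $\J_{k+1}$ of the
vectors
\[
\zeta_i=\rho_T\nabla_xF_i(x^{k+1},B^{k+1})
+(1-\rho_T)\bigl[\nabla_xF_i(x^{k+1},B^{k+1})-\nabla_xF_i(x^k,B^k)\bigr].
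\]
These vectors and $e^k$ are determined before $\J_{k+1}$ is drawn. Hence~\eqref{eq:batch} and
Assumptions~\ref{A2} and~\ref{A3} give
\[
\EE\|e^{k+1}\|^2\le(1-\rho_T)^2\,\EE\|e^k\|^2+\frac{2\rho_T^2\sigma^2}{b}
+\frac{2(1-\rho_T)^2L^2}{b}\,\EE\bigl[\|p^k\|^2+\|u^k\|^2\bigr].
\]
Sum over $k=1,\dots,T-1$ and add $\EE\|e^1\|^2\le\sigma^2/(c_bT^{1/3})$. Move
$(1-\rho_T)^2E^2$ to the left and divide by $\rho_T(2-\rho_T)$. Since
$2-\rho_T\ge\max\{1,2(1-\rho_T)^2\}$, we find
\[
E^2\le\frac{L^2(P^2+U^2)}{b\rho_T}+N^2,\qquad
N^2:=\frac{\sigma^2}{\rho_Tc_bT^{1/3}}+\frac{2T\rho_T\sigma^2}{b}.
\]
Lemma~\ref{lem:track} gives $U\le5G_\D P$, and the choice of $\rho$ gives
$b\rho_T=8b\rho\tL^2s^2\ge16s^2L^2(1+25G_\D^2)$. Therefore
\[
E\le\frac{P}{4s}+N\le\tfrac12\bigl(s^{-1}-\tL\bigr)P+N .
\]
Now~\eqref{eq:rate2} follows from Lemma~\ref{lem:rate}, because $M(s)\le T^{1/3}M(\eta/\tL)$
and
\[
sN^2=\frac{\sigma^2}{8\rho\eta\tL c_b}+\frac{16\rho\eta^3\sigma^2}{\tL b}.
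\]
The number of oracle calls is $b_1+2b(T-1)=\calO(T)$.\qed

\section{Comparison with the Original Constants}\label{app:compare}
This appendix uses only definitions from~\cite{LWC}. In our notation, their constants are
$L_F=L$, $\tilde L_F=\tL$, $\bar L_F=L+\tL$, and
\[
C_B=\frac{1-2t-\frac{13}2t^2}{2\tau},\qquad S_1=4(\tau^{-2}+3),\qquad
S_3=4(3s^{-2}+L^2+3t^2).
\]
They assume $t<(\sqrt{30}-2)/13<3/10$. Then $0<C_B\le c$, so the second entry of $M$ is at
most $S_1/C_B$. Their gaps $\Delta_1$ and $\tilde\Delta_1$ equal
$\mathcal L(x^1,B^1,\Lambda^1)=\Phi(x^1,B^1)$ minus a constant that is at most $\inf f$. Hence
both are at least $\Delta$. Their batch sizes are ours, under the extra requirement that the
ceilings do not exceed $n$.

\paragraph{DualHash-StoM}
They take $\nu,\beta\in(0,1)$, $0<\alpha<(1-\nu)/2$, and
\[
\frac1{2s}=\frac{\bar L_F+\frac{(1+\nu)\beta^2L}{(1-\alpha)\alpha}}{1-2\alpha-\nu},\qquad
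C_x=\frac{\nu\bar L_F+\frac{2\nu\beta^2L}{\alpha}}{1-2\alpha-\nu}.
\]
This $s$ is admissible in Theorem~\ref{thm:stom}, and comparing numerators gives
$C_x\le1/(2s)$. Their constant $L_\Delta$ is by definition at least
$\max\{S_3/C_x,\,S_1/C_B\}$, and $S_3/C_x\ge24(s^{-1}+st^2)$. Hence $M(s)\le L_\Delta$ and
$sM(s)\le L_\Delta/L+3=C_\sigma$. So~\eqref{eq:rate1} gives $\EE[r_R^2]\le\varepsilon^2$
whenever
\[
T\ge\varepsilon^{-2}\bigl(L_\Delta\Delta_1+C_\sigma\sigma^2/c_b\bigr),
\]
which is \cite[Theorem~5.1]{LWC}.

\paragraph{DualHash-StoRM}
Their conditions on $\rho$ and $\eta$ are those of Theorem~\ref{thm:storm} with $1753$ in
place of $25$. Their constants satisfy
\[
\tilde L_\Delta\ge\max\Bigl\{\frac{48\tL}{\eta}+\frac{16\eta(L^2+3t^2)}{\tL},\
\frac{S_1}{C_B}\Bigr\}\ge M(\eta/\tL),\qquad
\tilde C_\sigma=\frac{\eta\tilde L_\Delta}{2\tL}.
\]
So~\eqref{eq:rate2} gives $\EE[r_R^2]\le\varepsilon^2$ whenever
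\[
T\ge\varepsilon^{-3}\Bigl(\tilde L_\Delta\tilde\Delta_1
+\tilde C_\sigma\Bigl(\frac{\sigma^2}{4\rho\eta^2c_b}+\frac{32\rho\eta^2\sigma^2}{b}\Bigr)\Bigr)^{3/2},
\]
which is \cite[Theorem~5.2]{LWC}.

\section{Proof of Corollary~\ref{cor}}\label{app:P0}
Fix a realization $(x,B,\Lambda)$ of the output. Let $(\xi_1,\xi_2,\xi_3)$ be the element of
$\K(x,B,\Lambda)$ of least norm $r$, so that $Y:=B-\xi_3\in\partial h^*(\Lambda)$. The function
$\psi:=f+\langle\Lambda,\D(\cdot)\rangle-h^*(\Lambda)$ is an $L_0$-smooth minorant of $J_0$.
Its gradient $\nabla\psi(x)=\xi_1+\nabla\D(x)^*\xi_2$ has norm at most $\sqrt{1+G_\D^2}\,r$.
Since $m(\D(x)-Y)=\Lambda+m\xi_3-\xi_2$,
\[
\psi(x)-f(x)=h^{**}(Y)+\langle\Lambda,\D(x)-Y\rangle
\ge-\frac{\|m\xi_3-\xi_2\|^2}{4m}\ge-\kappa r^2 .
\]
Thus $J_0(x)-\psi(x)\le H:=h(\D(x))+\kappa r^2$. The continuous function
\[
y\mapsto J_0(y)-\langle\nabla\psi(x),y-x\rangle+L_0\|y-x\|^2
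\]
equals $J_0(x)$ at $x$ and is at least $\psi(x)+\frac{L_0}2\|y-x\|^2$. It therefore has a
minimizer $\hat x$, and $\|\hat x-x\|\le\sqrt{2H/L_0}$. By Fermat's rule,
$\nabla\psi(x)-2L_0(\hat x-x)\in\partial J_0(\hat x)$. Taking expectations finishes the proof,
because $\EE\,r\le\varepsilon$ and $\EE\sqrt H\le\omega$ by Jensen's inequality.\qed

\end{document}
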